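\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumitem}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\red}{red}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Actuator Security Index for Structured Systems with Finite-Precision Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The security index of an actuator is the least number of components that an attacker must control in order to use that actuator without affecting any measurement. In a structured system it takes a single value, $\delta_s$, for almost all real edge weights. This paper asks how much of that fact survives when each weight has $b$ bits. First, for large $n$ and $b$ at most a small power of $n$, we construct a network of size at most $n$ in which \emph{every} choice of weights from a $b$-bit logarithmic quantizer leaves one actuator with an index below $\delta_s$ by a factor $n^{\Omega(1/\log b)}$. Second, we prove a matching bound for all networks of size at most $n$: if the weights are independent, each with at least $b\geq\log^4 n$ bits of min-entropy, then with high probability every index $\delta$ satisfies $\delta\leq\delta_s\leq2\delta^{1+30/\log b}$. For logarithmic quantizers, $n^{\Omega(1)}$ bits per weight are therefore necessary and sufficient to guarantee the generic indices up to a constant factor. In contrast, $3\log n$ random bits per weight preserve the smallest index in the network within a factor of two, with high probability.
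\end{abstract}

\section{Introduction}

Security indices tell the operator of a cyber-physical system where protection is most needed \cite{sandberg,milosevic}. The actuator security index $\delta(i)$ of \cite{milosevic} is the size of the cheapest perfectly undetectable attack \cite{weerakkody} that involves actuator $i$. It depends on the numerical entries of the plant. Gracy, Milo\v{s}evi\'c and Sandberg \cite{gracy} removed this dependence: once the zero pattern is fixed, $\delta(i)$ equals a graph-theoretic quantity $\delta_s(i)$ outside a set of weights of measure zero. The present paper determines how far that theorem can be strengthened.

Weights that are set digitally, as in a network running a linear iteration, come from a finite alphabet. All such realizations together have measure zero, so genericity says nothing about them. One would like to replace ``almost all real weights'' by ``most $b$-bit weights'', or at least by ``some $b$-bit weights'', for a modest $b$.

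It was noted in \cite{milosevic} that setting a weight to zero can lower the index. On the positive side, the standard tool is the Schwartz--Zippel lemma with a union bound, as used to represent linkings by matrices \cite{kratsch}. It certifies an index $p$ with about $p\log n$ bits per weight in a network of size $n$. With $b$ bits it thus certifies no index beyond about $b/\log n$. Related questions arise in coding theory. The best distance permitted by a parity-check pattern is attained over large fields \cite{han}, and Kane, Lovett and Rao \cite{klr} proved that codes on grids need exponentially large fields to behave \emph{exactly} like generic ones. These results leave open whether finite precision costs one unit of the index or nearly all of it.

We make two main contributions. First, we construct networks in which no choice of weights from a $b$-bit logarithmic quantizer comes within a factor $n^{\Omega(1/\log b)}$ of $\delta_s(i)$, for $b$ up to a small power of $n$ (Theorem~\ref{thm:lower}). For an arbitrary fixed alphabet of nonzero weights, the loss is a power of $n$. Second, we show that for $b\geq\log^4n$ and large $n$, independent random $b$-bit weights lose at most a factor $2n^{30/\log b}$ in any network, with high probability (Theorem~\ref{thm:upper}). For instance, with $b=\log^4n$ a generic index of $\sqrt n$ guarantees an actual index of $n^{1/2-o(1)}$, where the union bound gives only about $\log^3 n$. We also show that the loss is specific to the actuator-by-actuator index of \cite{milosevic,gracy}, since the smallest index in the network is much more stable (Proposition~\ref{prop:min}).

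Several ideas are borrowed. The construction uses the main theorem of \cite{klr} and erasure decoding of expander codes \cite{sipser}. The upper bound follows the general plan of the container method \cite{bms,saxton}. Its key step uses minimax and sampling as in \cite{moran}, and was suggested by the disambiguation of partial concept classes in \cite{ahhm}. Proposition~\ref{prop:min} uses the polynomial method in the manner of \cite{alon}.

Section~\ref{sect:form} states the problem, and Section~\ref{sect:prelim} collects the background. The results are proved in Section~\ref{sect:main}, and Section~\ref{sect:concl} lists what remains open.

\subsection*{Notations}
Logarithms are to base $2$, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. $\mathbb{R}(z)$ is the field of rational functions. $\Phi[S,V]$ is the submatrix of $\Phi$ with rows $S$ and columns $V$, and its kernel vectors are extended by zeros when convenient. The unit vector of row $r$ is $\mathbf{e}_r$.

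\section{Problem Formulation}\label{sect:form}

\subsection{Plant and Attacker Model}
As in \cite{gracy}, linearity allows us to set the initial state and the control input to zero. The attacked plant is then
\begin{equation}\label{eq:plant}
\begin{aligned}
x(k+1)&=Wx(k)+B_aa(k),\qquad x(0)=0,\\
y(k)&=Cx(k)+D_aa(k),
\end{aligned}
\end{equation}
with $N$ states, $M$ sensors and $P$ attack channels. The channels are indexed by the set $\mathcal{I}$ of actuators and unprotected sensors. An attack $a\neq0$ is \emph{perfectly undetectable} if $y=0$. The index $\delta(i)$ is the least number of nonzero channels in such an attack with $a^{(i)}\neq0$, and is $+\infty$ if there is no such attack.

\subsection{Structured System and Graphical Representation}
Each entry of $W,B_a,C,D_a$ is either a fixed zero or a separate free parameter, called a \emph{weight}. A choice of weights is a \emph{realization}, and $\delta_s(i)$ is the value of $\delta(i)$ in almost all realizations. We work with the pencil
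\[
\Phi=\begin{bmatrix}W-zI_N&B_a\\ C&D_a\end{bmatrix}
\]
over $\mathbb{R}(z)$. Its row set is $\mathcal{R}$, and its column set is $\mathcal{C}=X\cup\mathcal{I}$, where $X$ indexes the states. A row and a column are \emph{adjacent} if their entry is not a fixed zero. This bipartite graph does not depend on the realization. The \emph{size} of the system is $|\mathcal{R}|+|\mathcal{C}|=2N+M+P$, and $n$ always denotes an upper bound on it.

Finite precision enters through the next two definitions.

\begin{defn}
An \emph{alphabet} is a finite set of nonzero reals. A \emph{$b$-bit logarithmic quantizer} is an alphabet $\{\lambda\theta^j:0\leq j<2^b\}$ with $\lambda>0$ and $\theta>1$.~$\blacksquare$
\end{defn}

\begin{defn}
Random weights are \emph{$b$-diffuse} if they are independent and no weight takes any one value with probability above $1/q$, where $q=2^b$.~$\blacksquare$
\end{defn}

A logarithmic quantizer describes gains that are set in equal steps of decibels. Independent uniform choices from any alphabet with $2^b$ elements are $b$-diffuse.

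\subsection{Problem Statement}\label{sect:stmt}
We address two questions.
\begin{enumerate}[label=(\roman*)]
\item\label{q1} How far below $\delta_s(i)$ can an alphabet force $\delta(i)$, even if the weights are chosen as well as possible?
\item\label{q2} How close to $\delta_s(i)$ is $\delta(i)$ guaranteed to be when the weights are $b$-diffuse?
\end{enumerate}

\section{Preliminaries}\label{sect:prelim}

\subsection{Graph Vocabulary}
For $U\subseteq\mathcal{C}$, let $\Nb(U)$ be the set of rows adjacent to $U$, and let $\|U\|=|U\cap\mathcal{I}|$ be the \emph{cost} of $U$. For a row set $S$, let $\Nb_U(S)$ be the set of its neighbors in $U$. A set $R\subseteq\Nb(U)$ is \emph{$U$-sparse} if
\[
|\Nb_U(S)|\geq|S|+1\quad\text{for all nonempty }S\subseteq R.
\]
By Hall's theorem, this holds exactly when $R$ can be matched into $U\setminus\{c\}$ for every $c\in U$.

The \emph{components} of $S\subseteq\Nb(U)$ are those of the graph induced on $S\cup\Nb_U(S)$. We write $\comp_U(S)$ for their number, and set
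\[
\val_U(S)=|S|-|\Nb_U(S)|+\comp_U(S).
\]
This value is additive over components. A component whose rows are $U$-sparse has value at most $0$.

\begin{lem}[\cite{lorea,fkk}]\label{lem:matroid}
The $U$-sparse sets are the independent sets of a matroid on $\Nb(U)$. The nullity (size minus rank) of $R\subseteq\Nb(U)$ in this matroid is $\nu_U(R)=\max_{S\subseteq R}\val_U(S)$.~$\blacksquare$
\end{lem}

This is the hypergraphic matroid, with the rows as hyperedges on $U$. In \cite{fkk} its rank is written as the minimum of $|U|-|\mathcal{P}|+e_R(\mathcal{P})$ over partitions $\mathcal{P}$ of $U$, where $e_R(\mathcal{P})$ counts the rows of $R$ that meet several parts. The form above follows by letting $S$ be the other rows and refining $\mathcal{P}$ into components and singletons.

The \emph{defect} of $U$ is $\df(U)=\nu_U(\Nb(U))$. A \emph{cobase} of $U$ is the complement in $\Nb(U)$ of a maximal $U$-sparse set, so it has $\df(U)$ rows. In the dual matroid, a set $D$ has rank
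\begin{equation}\label{eq:dual}
\df(U)-\nu_U(\Nb(U)\setminus D).
\end{equation}

We use three further known facts.

\begin{lem}[{\cite[Thm.~1.8]{klr}}]\label{lem:klr}
Among any more than $m!/2^{(m-4)/2}$ perfect matchings of $K_{m,m}$, there are two whose symmetric difference is a single cycle.~$\blacksquare$
\end{lem}

\begin{lem}[see \cite{sipser}]\label{lem:exp}
There are constants $d$ and $\beta\in(0,1)$ such that, for every large even $\ell$, some bipartite graph between $\ell$ \emph{positions} of degree at most $d$ and $\ell/2$ \emph{checks} of degree at most $2d$ has the following property: every set $D$ of at most $\beta\ell$ positions has at least $3d|D|/4$ neighbors.~$\blacksquare$
\end{lem}

\begin{lem}[\cite{katona}, with Hoeffding's inequality]\label{lem:katona}
If any two members of $\mathcal{F}\subseteq\{0,1\}^h$, not necessarily distinct, have at least $\gamma h>0$ ones in common, then $|\mathcal{F}|\leq2^he^{-\gamma^2h/2}$.~$\blacksquare$
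\end{lem}

\subsection{Structured Matrices and Their Circuits}
A \emph{circuit} of a realization is a minimal set of columns of $\Phi$ that is dependent over $\mathbb{R}(z)$. By \cite[Prop.~1]{milosevic}, a set of channels supports a perfectly undetectable attack using $i$ if and only if deleting column $i$ from its transfer matrix preserves the normal rank. Since $W-zI_N$ is invertible, every circuit meets $\mathcal{I}$, and
\begin{equation}\label{eq:circuit}
\delta(i)=\min\{\|A\|:A\text{ is a circuit},\ i\in A\}.
\end{equation}

\begin{lem}\label{lem:generic}
\begin{enumerate}[label=(\roman*)]
\item If $A$ is a circuit of any realization and $R$ is a row basis of $\Phi[\mathcal{R},A]$, then $\Nb(A)\setminus R$ is a cobase of $A$.
\item In almost all realizations every circuit has defect $0$. Moreover, $\delta_s(i)=\min\{\|U\|:i\in U,\ \df(U)=0\}$.
\item For $b$-diffuse weights, $\Pr[\delta(i)>\delta_s(i)]\leq n/q$.~$\blacksquare$
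\end{enumerate}
\end{lem}
\textit{Proof:} The kernel of $\Phi[R,A]$ is spanned by one vector with support $A$. Hence each $\Phi[R,A\setminus\{c\}]$ is nonsingular, and $R$ is $A$-sparse. It is maximal because $|R|=|A|-1$. This proves (i).

Treat each diagonal entry of the form $w-z$ as a new variable. Each row has at most one nonzero entry without a variable, so distinct perfect matchings of a square submatrix give distinct monomials. Its determinant is thus a nonzero polynomial in the weights whenever a perfect matching exists. In almost all realizations none of these polynomials vanishes. A circuit $A$ is then a minimal set violating Hall's condition, so $|\Nb(A)|=|A|-1$, and $\df(A)=0$ by (i).

Conversely, if $\df(U)=0$ and $i\in U$, then $\Nb(U)$ can be matched into $U\setminus\{i\}$. Whenever the corresponding minor is nonzero, column $i$ is spanned by $U\setminus\{i\}$, so $\delta(i)\leq\|U\|$. This proves (ii). The minor has degree at most $n$, so the Schwartz--Zippel lemma gives (iii).~$\square$

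The defect of a circuit can be read as the number of numerical coincidences on which the attack relies.

\section{Main Result}\label{sect:main}
We first build the networks that answer question~\ref{q1} (Theorem~\ref{thm:lower}), and then prove the guarantee that answers question~\ref{q2} (Theorem~\ref{thm:upper}).

\subsection{Networks on which every quantized realization fails}

\begin{defn}
An alphabet $\Sigma$ is \emph{$m$-coarse} if the products $\prod_{j=1}^m\sigma_j/\sigma_j'$, with $\sigma_j,\sigma'_j\in\Sigma$, take fewer than $2^{(m-4)/2}$ values.~$\blacksquare$
\end{defn}

A $b$-bit logarithmic quantizer gives at most $2m2^b$ values, so it is $(4b+20)$-coarse. An arbitrary alphabet with $q$ elements gives at most $\binom{m+q}{q}^2$ values. For $m=40q$ this is at most $(41e)^{2q}<2^{14q}$, so the alphabet is $40q$-coarse.

Coarse weights on $K_{m,m}$ always contain a cycle along which signals cancel, whereas generic weights require more than a cycle. We make the step from one cycle to anything larger cost a constant factor, and then iterate. The tool for this is the next lemma. A \emph{formula} is a tree of AND and OR gates whose leaves are labelled by variables, called \emph{keys}. A set of keys \emph{satisfies} a formula if setting exactly those keys to true makes it true.

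\begin{lem}\label{lem:keys}
For every large even $\ell$ there are formulas $f_{j,v}$, for $1\leq j\leq\ell/2$ and $v\in\{0,1\}$, of size $\ell^{O(1)}$ over $2\ell$ keys, such that:
\begin{enumerate}[label=(\roman*)]
\item for each $\xi\in\{0,1\}^{\ell/2}$, some set of $\ell$ keys satisfies all the formulas $f_{j,\xi_j}$;
\item a set that satisfies both $f_{j,0}$ and $f_{j,1}$, for some $j$, has more than $(1+\beta)\ell$ keys.~$\blacksquare$
\end{enumerate}
\end{lem}
\textit{Proof:} Take the graph of Lemma~\ref{lem:exp}. The binary words with even parity on every check form a code of dimension at least $\ell/2$. Order the positions so that every $\xi$ is the first half of a codeword. Introduce a key $f^0_{j,v}$ for each position $j$ and bit $v$, and define
\[
f^{h+1}_{j,v}=f^h_{j,v}\wedge\bigwedge_{\chi\ni j}\ \bigvee_{\alpha}\ \bigwedge_{j'\in\chi}f^h_{j',\alpha_{j'}}.
\]
Here $\chi$ ranges over the checks at $j$, and $\alpha$ over the even-parity assignments to $\chi$ with $\alpha_j=v$. With $h^*=\lceil\log\ell\rceil$, put
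\[
f_{j,v}=f^{h^*}_{j,v}\wedge\bigwedge_{j'=1}^{\ell}(f^0_{j',0}\vee f^0_{j',1}).
\]
Each round multiplies the size by a constant, so the size is $\ell^{O(1)}$. The keys of a codeword that extends $\xi$ give (i).

For (ii), suppose that such a set has at most $(1+\beta)\ell$ keys. Let $D_h$ be the set of positions $j'$ at which it satisfies both $f^h_{j',0}$ and $f^h_{j',1}$. Then $D_{h+1}\subseteq D_h$. Every position has a key, so $|D_0|\leq\beta\ell$. By expansion, at least $d|D_h|/2$ checks contain exactly one member of $D_h$, so at least half of $D_h$ lies in such checks. These positions are not in $D_{h+1}$, because two even-parity assignments cannot differ in just one place. Thus $|D_{h+1}|\leq|D_h|/2$ and $D_{h^*}=\emptyset$, which contradicts $j\in D_{h^*}$.~$\square$

Fix $m\geq2$, and an even $\ell=O(m^2)$ that is large enough for Lemma~\ref{lem:keys} and at least $\max\{8m^2,6/\beta+2\}$. The \emph{gadget} is the following zero pattern.
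\begin{enumerate}[label=\arabic*)]
\item There is a \emph{terminal} row $\rho$, a row for each vertex of $K_{m,m}$, and a \emph{port} row for each edge.
\item Each edge has an \emph{edge column}, adjacent to its two vertex rows and its port.
\item Each edge has four \emph{selector} columns, all adjacent to its port. For each of two colors there is a \emph{tapped} selector, which is also adjacent to $\rho$, and an untapped one. Two distinct selectors \emph{clash} if they belong to the same edge, or if they have the same color and their edges share a vertex.
\item Number the selectors $1,\dots,4m^2$. Selector $s$ has its own copy of the formula
\[
g_s=f_{s,1}\wedge\bigwedge_{s'\text{ clashes with }s}f_{s',0}.
\]
Each node of $g_s$ has a row, and $s$ is adjacent to the row of the root. An AND node has one column, adjacent to its own row and those of all its children. An OR node has one column per child, adjacent to its own row and that child's row. A leaf has one column, adjacent to its own row.
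\item Let $F=m^{O(1)}$ be the number of columns introduced so far. Each key has $F$ \emph{key rows}, which are adjacent to the columns of all leaves labelled by that key.
\end{enumerate}
Let $\Pi_0$ consist of a terminal row and one adjacent column. Obtain $\Pi_{h+1}$ from the gadget by identifying each key row with the terminal of a separate copy of $\Pi_h$.

\begin{prop}\label{prop:cheap}
If the entries of $\Pi_h$ are taken from an $m$-coarse alphabet, then $\mathbf{e}_\rho$ is spanned by at most $((\ell+1)F)^h$ columns.~$\blacksquare$
\end{prop}
\textit{Proof:} This is clear for $h=0$, so consider $\Pi_{h+1}$. Let $w_e$ and $w'_e$ be the entries of edge column $e$ in its left and right vertex rows. By coarseness and Lemma~\ref{lem:klr}, two perfect matchings that differ by a single cycle have the same product $\prod_ew_e/w_e'$. Solve the equations of the vertex rows successively around this even cycle. The equality of the products says that the last equation holds as well. Hence some combination of edge columns is nonzero exactly on the ports of the cycle.

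Choose one selector for each edge of the cycle, with alternating colors and with exactly one of them tapped. No two of them clash. Lemma~\ref{lem:keys}(i), applied to their indicator vector, gives $\ell$ keys that satisfy $g_s$ for every chosen $s$. Take all $F$ gadget columns. For each of the $\ell F$ rows of these keys, also take at most $((\ell+1)F)^h$ columns of the attached copy that span its unit vector. The total is at most $((\ell+1)F)^{h+1}$.

By induction from the leaves, these columns span the unit vector of every satisfied formula node. The chosen untapped selectors then give the unit vectors of all ports of the cycle but one. The combination of edge columns gives the last port, and the tapped selector gives $\mathbf{e}_\rho$.~$\square$

\begin{prop}\label{prop:dear}
Let $U$ be a set of columns of $\Pi_h$ such that $\rho\in\Nb(U)$ and $\Nb(U)\setminus\{\rho\}$ is $U$-sparse. Then $|U|\geq(((1+\beta)\ell-1)F)^h$.~$\blacksquare$
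\end{prop}
\textit{Proof:} Again $h=0$ is clear, so consider $\Pi_{h+1}$. The set $U$ contains a tapped selector, and every row of $\Nb(U)\setminus\{\rho\}$ has at least two neighbors in $U$.

Suppose that no two selectors in $U$ clash. The port rows then show that an edge column is in $U$ if and only if one of its selectors is. The edges in $U$ therefore form a nonempty graph that is properly edge-colored with two colors. This graph has at least as many vertices as edges, so its vertex rows violate sparsity. Hence $U$ contains clashing selectors $s$ and $s'$.

Let $K$ be the set of keys that have a leaf column in $U$. The row of a formula node has just one neighbor besides the node's own columns. So if that row is in $\Nb(U)$, one of the node's own columns is in $U$. By induction from the leaves, $K$ satisfies every node whose row is in $\Nb(U)$. In particular it satisfies $g_s$ and $g_{s'}$, hence $f_{s,1}$ and $f_{s,0}$. Thus $|K|>(1+\beta)\ell$.

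The $|K|F$ rows of these keys lie in $\Nb(U)$. By sparsity, fewer than $F$ of them have all their $U$-neighbors among the $F$ gadget columns. For each of the others, the part of $U$ in the attached copy of $\Pi_h$ satisfies the hypothesis of the proposition. There are at least $((1+\beta)\ell-1)F$ such copies, and the claim follows by induction.~$\square$

Together, the two propositions yield our first main result.

\begin{thm}\label{thm:lower}
There is a constant $c>0$ such that, for all $m\geq2$ and $n\geq m^{1/c}$, some acyclic structured system of size at most $n$, with dedicated actuators and dedicated secure sensors, has an actuator $i$ with the following property. In every realization with weights from an $m$-coarse alphabet, $\delta(i)$ is finite and
\[
\delta_s(i)\geq n^{c/\log m}\,\delta(i).\quad\blacksquare
\]
\end{thm}
\textit{Proof:} For $h\geq1$, let $\Pi$ be $\Pi_h$ with an extra column $i$ adjacent only to $\rho$. Create a state with its own actuator for each column, and a state with its own secure sensor for each row. Draw an edge from a column state to a row state whenever the two are adjacent in $\Pi$. The transfer matrix is $z^{-2}\Pi$, up to nonzero scalings of rows and columns. So $\delta(i)$ is the size of the smallest circuit of $\Pi$ through $i$.

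By Proposition~\ref{prop:cheap}, $\delta(i)\leq1+((\ell+1)F)^h\leq((\ell+2)F)^h$. The proof of Lemma~\ref{lem:generic} applies verbatim to $\Pi$, so a generic circuit through $i$ has defect $0$. Deleting $i$ from it leaves a set as in Proposition~\ref{prop:dear}. Since $\ell\geq6/\beta+2$,
\[
\frac{\delta_s(i)}{\delta(i)}\geq\left(\frac{(1+\beta)\ell-1}{\ell+2}\right)^h\geq(1+\beta/2)^h.
\]
The system has size at most $m^{c_1h}$ for a constant $c_1$. Take $h=\lfloor\log n/(c_1\log m)\rfloor$ and $c=\log(1+\beta/2)/(2c_1)$.~$\square$

Theorem~\ref{thm:lower} answers question~\ref{q1} of Section~\ref{sect:stmt}. The loss is $n^{\Omega(1/\log b)}$ for a logarithmic quantizer with $b\geq2$ bits. It is $n^{\Omega(1/b)}$ for any alphabet with $2^b$ elements, such as the nonzero values of a fixed-point or floating-point format.

\subsection{A matching guarantee for every network}
We show that, with high probability, any attack relying on $t$ coincidences can be enlarged to a set of at most twice the cost and of defect below $\eps t$. Repeating this step leads to a generic attack. There may be far too many sets that cannot be enlarged in this way for a union bound. We therefore cover them by a short list of submatrices, each of which is unlikely to be degenerate.

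For $S\subseteq\mathcal{R}$ and $V\subseteq\mathcal{C}$, let $A^*$ be the union of the supports of the vectors in $\mathcal{K}=\ker\Phi[S,V]$. Define the \emph{redundancy}
\begin{equation}\label{eq:red}
\begin{aligned}
\red(S,V)&=|S\cap\Nb(A^*)|-\rank\Phi[S,A^*]\\
&=|S\cap\Nb(A^*)|-|A^*|+\dim\mathcal{K}.
\end{aligned}
\end{equation}

\begin{lem}\label{lem:prob}
For fixed $S,V$, any $s>0$, and $b$-diffuse weights with $q\geq n^2$, we have $\Pr[\red(S,V)\geq s]\leq(n^2/q)^s$.~$\blacksquare$
\end{lem}
\textit{Proof:} First, a row that is adjacent to the support of a fixed vector annihilates that vector with probability at most $1/q$. Indeed, if the row has a weight on the support, at most one value of that weight works, given the other weights. Otherwise its only entry on the support is $-z$, and the product is nonzero.

We may assume that $s$ is an integer. If $\red(S,V)\geq s$, some set $T$ of $s$ rows in $S\cap\Nb(A^*)$ can be deleted without changing the rank of $\Phi[S,A^*]$. The kernel of $\Phi[S\setminus T,V]$ has dimension at most $\dim\mathcal{K}+s$, and its vectors that vanish outside $A^*$ form exactly $\mathcal{K}$. Hence $\mathcal{K}=\ker\Phi[S\setminus T,V\setminus J]$ for some set $J$ of at most $s$ columns.

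There are at most $n^{2s}$ pairs $(T,J)$. For each of them, this last kernel is determined by the rows outside $T$. The rows of $T$ must all be adjacent to its support and annihilate it. By independence, this has probability at most $q^{-s}$.~$\square$

When a cobase $T$ of $U$ is given, write $R_U=\Nb(U)\setminus T$ and fix a matching $\pi_U:R_U\to U$. If $U$ and $U'$ have the same cobase $T$, a row $r\in R_U\cap R_{U'}$ is a \emph{conflict} if $\pi_U(r)\notin U'$ or $\pi_{U'}(r)\notin U$.

\begin{lem}\label{lem:conflict}
Let $U$ and $U'$ have a common cobase $T$ of size $t$. Then $\hat U=U\cup U'$ has a cobase contained in $T$. Moreover, some $S\subseteq\Nb(U)$ with $\nu_U(S)\geq\df(\hat U)$ contains at most $2t$ conflicts.~$\blacksquare$
\end{lem}
\textit{Proof:} The matching $\pi_{U'}$ sends rows outside $\Nb(U)$ to columns outside $U$. So a subset of $R_U\cup R_{U'}$ that meets $R_U$ has more neighbors in $\hat U$ than rows. The same holds for nonempty subsets of $R_{U'}$. Thus $R_U\cup R_{U'}$ is $\hat U$-sparse, which proves the first claim.

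Choose $\hat S$ with $\val_{\hat U}(\hat S)=\df(\hat U)$ and with all components of positive value. Each component then meets $T$. Put $S=\hat S\cap\Nb(U)$. Since $T\subseteq\Nb(U)$, we have $\comp_U(S)\geq\comp_{\hat U}(\hat S)$.

Let $D$ consist of the rows $r\in\hat S\cap R_U\cap R_{U'}$ with $\pi_{U'}(r)\notin U$. The matching $\pi_{U'}$ sends $(\hat S\setminus S)\cup D$ into $\Nb_{\hat U}(\hat S)\setminus U$. Therefore
\[
t\geq\nu_U(S)\geq\val_U(S)\geq\df(\hat U)+|D|.
\]
In particular $|D|\leq t$. By symmetry, $\hat S$ also contains at most $t$ conflicts of the other kind.~$\square$

The next lemma is purely combinatorial. Its point is that one list $\mathcal{H}$ serves all families $\mathcal{E}$, although the tests may depend on $\mathcal{E}$.

\begin{lem}\label{lem:sep}
Let $\mathcal{Z}$ be a family of subsets of a finite set $\Xi$ with $|\Xi|\geq2$. Let $0<\gamma\leq1/4$ and $L\geq2$. There is a list $\mathcal{H}$ of subsets of $\Xi$, with
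\[
\log|\mathcal{H}|=O(\gamma^{-6}\log L\,\log^2|\Xi|),
\]
that has the following property. Let $\mathcal{E}$ be a family of nonempty subsets of $\Xi$ for which there are at most $L$ sets, called \emph{tests}, such that
\begin{enumerate}[label=(\alph*)]
\item each test contains at least $4\gamma|E|$ points of each $E\in\mathcal{E}$;
\item each member of $\mathcal{Z}$ is disjoint from some test.
\end{enumerate}
Then for each $Z\in\mathcal{Z}$, some $H\in\mathcal{H}$ is disjoint from $Z$ and meets every $E\in\mathcal{E}$.~$\blacksquare$
\end{lem}
\textit{Proof:} Put $\emptyset$ and $\Xi$ in $\mathcal{H}$, so that we may assume $\mathcal{E}$ and $Z$ to be nonempty. Let $h=\lceil4\gamma^{-1}\ln(8L/\gamma^2)\rceil$. For $y\in\Xi^h$, let $\mathcal{F}_y$ consist of the $\sigma\in\{0,1\}^h$ such that
\begin{itemize}
\item the points $y_j$ with $\sigma_j=0$ all lie in one member of $\mathcal{Z}$;
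\item for each $Z'\in\mathcal{Z}$, at least $\gamma h$ indices $j$ have $\sigma_j=1$ and $y_j\notin Z'$.
\end{itemize}
Apply the second condition for $\sigma$ to the set $Z'$ given by the first condition for $\sigma'$. This shows that any $\sigma,\sigma'\in\mathcal{F}_y$ share at least $\gamma h$ ones, so Lemma~\ref{lem:katona} applies to $\mathcal{F}_y$.

A \emph{predictor} $f:\Xi\to[0,1]$ is specified by an index $j$, points $(y_l)_{l\neq j}$ and bits $(\sigma_l)_{l<j}$. To evaluate $f(\omega)$, set $y_j=\omega$, take the members of $\mathcal{F}_y$ that begin with these bits, and return the fraction whose $j$th bit is $1$. Return $1/2$ if there are none. There are at most $h(2|\Xi|)^h$ predictors, and they do not depend on $\mathcal{E}$ or $Z$.

Let $\mu_1$ be any mixture of uniform distributions on members of $\mathcal{E}$, and let $\mu_0$ be any distribution on $Z$. Draw $h$ independent pairs $(\sigma_j,y_j)$, where $\sigma_j$ is a fair bit and $y_j\sim\mu_{\sigma_j}$. By (a) and the Chernoff bound, a given test receives fewer than $\gamma h$ points with $\sigma_j=1$ with probability at most $e^{-\gamma h/4}$. By (b), it follows that $\sigma\in\mathcal{F}_y$ with probability at least $1-\gamma^2/8$.

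Let $f_j$ be the predictor that the sample specifies at index $j$. Put $p_j=f_j(y_j)$ if $\sigma_j=1$, and $p_j=1-f_j(y_j)$ otherwise. When $\sigma\in\mathcal{F}_y$, we have $\prod_jp_j=1/|\mathcal{F}_y|$. The AM--GM inequality gives
\[
\mathbb{E}\,\frac1h\sum_jp_j\geq\Big(1-\frac{\gamma^2}{8}\Big)\frac{e^{\gamma^2/2}}{2}\geq\frac12\Big(1+\frac{\gamma^2}{4}\Big).
\]
Since $f_j$ is independent of $(\sigma_j,y_j)$, we also have $\mathbb{E}[p_j\mid f_j]=\frac12(1+\mathbb{E}_{\mu_1}f_j-\mathbb{E}_{\mu_0}f_j)$. Hence some predictor satisfies $\mathbb{E}_{\mu_1}f-\mathbb{E}_{\mu_0}f\geq\gamma^2/4$.

By the minimax theorem, there is a convex combination $\bar f$ of predictors whose average on every $E\in\mathcal{E}$ exceeds $\max_Z\bar f$ by at least $\gamma^2/4$. By Hoeffding's inequality, some average $\tilde f$ of $O(\gamma^{-4}\log|\Xi|)$ predictors is within $\gamma^2/16$ of $\bar f$ everywhere. Let $\omega_0$ maximize $\tilde f$ on $Z$. Then $H=\{\omega:\tilde f(\omega)>\tilde f(\omega_0)\}$ avoids $Z$ and meets every $E$. Let $\mathcal{H}$ contain the sets of this form for all such averages and all $\omega_0\in\Xi$. The size bound follows from $h=O(\gamma^{-2}\log L)$.~$\square$

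With these lemmas we can construct the list of submatrices.

\begin{prop}\label{prop:list}
Let $0<\eps\leq1$. Let $\mathcal{U}$ be a family of column sets with a common cobase $T$ of size $t\geq1$, such that $\df(U\cup U')\geq\eps t$ for all $U,U'\in\mathcal{U}$. Then there is a list of $2^{O(t\eps^{-6}\log^3n)}$ pairs that contains, for each $U\in\mathcal{U}$, a pair $(S,\Nb_U(S))$ such that $S\subseteq\Nb(U)$, $\val_U(S)\geq\eps t/2$, and every component of $S$ meets $T$.~$\blacksquare$
\end{prop}
\textit{Proof:} Let $\Xi=\mathcal{R}\times\mathcal{C}\times(\mathcal{C}\cup\{*\})$, where the symbol $*$ belongs to no $U$. For $U\in\mathcal{U}$ define
\begin{align*}
G_U&=\{(r,\pi_U(r),c'):r\in R_U,\ c'\notin U\},\\
Z_U&=\{(r,c,c'):r\in R_U,\ (c\notin U\text{ or }c'=\pi_U(r))\}.
\end{align*}
A triple \emph{lies over} its first entry. Every point of $G_U\cap Z_{U'}$ lies over a conflict of $U$ and $U'$. Let $\mathcal{H}$ be the list of Lemma~\ref{lem:sep} for $\mathcal{Z}=\{Z_U:U\in\mathcal{U}\}$, $\gamma=\eps/16$ and $L=n^{3t}$. Now fix $U$, and write $\pi=\pi_U$ and $k=\lceil8/\eps\rceil$.

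\textbf{Step 1: applying Lemma~\ref{lem:sep}.} Call $D\subseteq R_U$ \emph{heavy} if $\nu_U(\Nb(U)\setminus D)<\eps t/2$. By \eqref{eq:dual}, a heavy set is nonempty and contains a heavy set of at most $t$ rows, namely a basis of it in the dual matroid. A \emph{block} is a union of $k$ disjoint heavy sets, each of at most $t$ rows. Let $\mathcal{E}$ consist of the sets formed by choosing one point of $G_U$ over each row of a block.

A test is the set of points of $G_U$ over $S\setminus Y$, where $|Y|\leq2t$, $\nu_U(S)\geq\eps t$, and $\Nb(U)\setminus S$ is a flat of the dual matroid. That matroid has rank $t$, so there are at most $n^{3t}$ tests.

Deleting a row lowers the nullity by at most one, so such an $S$ contains more than $\eps t/2$ rows of every heavy set. Thus $S\setminus Y$ contains at least $k\eps t/2-2t\geq k\eps t/4$ of the at most $kt$ rows of any block. This is condition (a). For (b), given $U'$, take the set $S$ of Lemma~\ref{lem:conflict}. Shrink it to the complement of the dual closure of $\Nb(U)\setminus S$, which preserves its nullity by \eqref{eq:dual}. Let $Y$ be the set of its conflicts. The resulting test avoids $Z_{U'}$.

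We obtain $H\in\mathcal{H}$ that avoids $Z_U$ and meets every $E\in\mathcal{E}$.

\textbf{Step 2: choosing $S$.} Call $r\in R_U$ \emph{bad} if some point of $G_U$ over $r$ is missing from $H$. No block consists of bad rows. So, by repeatedly removing heavy sets of at most $t$ bad rows, we find at most $kt$ rows whose removal leaves a set of bad rows that is not heavy. For each removed row $r$, add to $H$ all triples $(r,\pi(r),c')$ with $c'\neq\pi(r)$. The enlarged $H$ still avoids $Z_U$, and is one of at most $|\mathcal{H}|n^{2kt}$ sets. Its bad rows do not form a heavy set.

By Lemma~\ref{lem:matroid}, some $S\subseteq\Nb(U)$ without bad rows has $\val_U(S)\geq\eps t/2$. Take $S$ minimal under inclusion. Each of its components then has positive value, and so meets $T$. Put
\begin{gather*}
V=\Nb_U(S),\qquad T_0=S\cap T,\\
\Gamma=V\setminus\pi(S\setminus T),\qquad Y_0=\pi^{-1}(\Gamma).
\end{gather*}
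Then $|Y_0|\leq|\Gamma|=\comp_U(S)-\val_U(S)+|T_0|\leq t$. It remains to show that $T$, $H$, $T_0$, $\Gamma$ and $Y_0$ determine $(S,V)$, without reference to $U$. The list then has at most $|\mathcal{H}|n^{2kt+3t}$ members, as required.

\textbf{Step 3: recovering columns.} Let $U_1$ be the smallest set containing $\Gamma$ such that $c\in U_1$ whenever $r\in\Nb(U_1)\setminus T$ and $(r,c,*)\in H$. As $H$ avoids $Z_U$, we have $U_1\subseteq U$.

We claim that $V\subseteq U_1$. Let $S_1=\{r\in S\setminus T:\pi(r)\notin U_1\}$, so that $\pi(S_1)=V\setminus U_1$. A row $r\in S_1$ is not bad, so $(r,\pi(r),*)\in H$. It therefore has no neighbor in $U_1$. Hence $\Nb_U(S_1)\subseteq\pi(S_1)$, and sparsity forces $S_1=\emptyset$.

\textbf{Step 4: recovering rows.} Let $R_1$ consist of the rows $r\in\Nb(U_1)\setminus(T\cup Y_0)$ such that, for each neighbor $c'\notin U_1$ of $r$, some triple $(r,c,c')$ is in $H$. Put $U_2=U_1\setminus\Gamma$.

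Since $H$ contains no triple $(r,c,\pi(r))$ and $R_1$ avoids $Y_0$, we have $\pi(R_1)\subseteq U_2$. Also $S\setminus T\subseteq R_1$. Indeed, a neighbor $c'\notin U_1$ of $r\in S\setminus T$ lies outside $V$, hence outside $U$, so $(r,\pi(r),c')\in H$.

Call $S'\subseteq R_1$ \emph{closed} if $|\Nb_{U_2}(S'\cup T_0)|\leq|S'|$. This notion depends only on the given data. It is equivalent to $\Nb_{U_2}(S'\cup T_0)\subseteq\pi(S')$, so intersections of closed sets are closed. The set $S\setminus T$ is closed.

Let $S'\subseteq S\setminus T$ be closed, and put $S''=S'\cup T_0$. Then $\Nb_U(S'')\subseteq\pi(S')\cup\Gamma$, so
\[
|S''|-|\Nb_U(S'')|\geq|T_0|-|\Gamma|=|S|-|V|.
\]
Every component of $S$ meets $T_0$, so $\comp_U(S'')\geq\comp_U(S)$. Thus $\val_U(S'')\geq\val_U(S)$, and $S''=S$ by minimality. Hence $S\setminus T$ is the intersection of all closed sets. This determines $S$, and $V=\Nb_{U_1}(S)$.~$\square$

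\begin{thm}\label{thm:upper}
Let $n$ exceed an absolute constant, and let $b\geq\log^4n$. In any structured system of size at most $n$ with $b$-diffuse weights, with probability at least $1-2^{-\sqrt b}$, every $i\in\mathcal{I}$ satisfies
\[
\delta(i)\leq\delta_s(i)\leq2\,\delta(i)^{1+30/\log b}.\quad\blacksquare
\]
\end{thm}
\textit{Proof:} Put $\eps=b^{-1/30}$. Let $U$ have a nonempty cobase $T$. An \emph{improvement} of $(U,T)$ is a set $\hat U\supseteq U$ with $\|\hat U\|\leq2\|U\|$, together with a cobase $\hat T\subseteq T$ of $\hat U$ such that $|\hat T|<\eps|T|$. Let $\mathcal{U}_{p,T}$ be the family of sets of cost $p$ with cobase $T$ that have no improvement. It does not depend on the weights. By the first claim of Lemma~\ref{lem:conflict}, it satisfies the hypothesis of Proposition~\ref{prop:list}. Fix a list for each such family.

Consider the following events.
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
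\item $\delta(i)\leq\delta_s(i)$ for all $i$.
\item $\red(\mathcal{R},X\cup I)\leq|I|$ for all nonempty $I\subseteq\mathcal{I}$.
\item $\red(S,V)<\eps|T|/2$ for all $1\leq p\leq n$, all $T\neq\emptyset$, and all pairs $(S,V)$ in the list of $\mathcal{U}_{p,T}$.
\end{enumerate}
By Lemmas~\ref{lem:generic}(iii) and~\ref{lem:prob}, the probability that one of them fails is at most
\begin{multline*}
\frac{n^2}{q}+\sum_{p\geq1}n^p\Big(\frac{n^2}{q}\Big)^{p+1}\\
+\sum_{t\geq1}n^{t+1}2^{O(t\eps^{-6}\log^3n)}\Big(\frac{n^2}{q}\Big)^{\eps t/2}.
\end{multline*}
Here $\eps^{-6}\log^3n\leq b^{19/20}$, whereas $\eps\log q=b^{29/30}$. So the total is at most $2^{-\sqrt b}$ for large $n$. Assume from now on that all three events hold.

There is nothing more to prove if $\delta(i)=+\infty$. Otherwise let $p=\delta(i)$, let $A\ni i$ be a circuit of cost $p$, and let $v$ be a kernel vector with support $A$. Put $I=A\cap\mathcal{I}$. The vector $v$ spans $\ker\Phi[\mathcal{R},X\cup I]$. If it did not, some nonzero vector in this kernel would vanish at $i$. That vector is nonzero somewhere on $I$, and subtracting a multiple of it from $v$ would give a cheaper attack. By (E2) and Lemma~\ref{lem:generic}(i), it follows that $\df(A)=|\Nb(A)|-|A|+1\leq p$.

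We claim that $(U,T)$ has an improvement whenever $U\supseteq A$ has a nonempty cobase $T\subseteq\Nb(A)$. Suppose not, and let $(S,V)$ be the pair listed for $U$. Let $\mathcal{K}$ and $A^*$ be as in \eqref{eq:red}. Since $V=\Nb_U(S)$ and $A\subseteq U$, the restriction of $v$ to the columns of any component of $S$ lies in $\mathcal{K}$. It is nonzero, because the component contains a row of $T\subseteq\Nb(A)$. Thus $\dim\mathcal{K}\geq\comp_U(S)$ and $S\cap T\subseteq\Nb(A^*)$. The rows of $S\setminus\Nb(A^*)$ are therefore matched by $\pi_U$ into $V\setminus A^*$, which gives
\[
|S\cap\Nb(A^*)|-|A^*|\geq|S|-|V|.
\]
By \eqref{eq:red}, $\red(S,V)\geq\val_U(S)\geq\eps|T|/2$. This contradicts (E3) and proves the claim.

Start from $A$ and any of its cobases, and take improvements until the cobase is empty. The cobases are nested, so the claim applies at each step. The first cobase has at most $p$ rows, so there are at most $1+\log p/\log(1/\eps)$ steps. Each step at most doubles the cost. We end with a set that contains $i$, has defect $0$, and costs at most $2p^{1+30/\log b}$. Lemma~\ref{lem:generic}(ii) completes the proof.~$\square$

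Theorem~\ref{thm:upper} answers question~\ref{q2} of Section~\ref{sect:stmt}. For logarithmic quantizers, the two answers agree up to the constant in the exponent.

\begin{cor}\label{cor:tight}
Fix a $b$-bit logarithmic quantizer. Let $\Lambda$ be the least number such that every structured system of size at most $n$ has a realization over this quantizer with $\delta_s(i)\leq\Lambda\,\delta(i)$ for all $i$. If $n$ is large and $\log^4n\leq b\leq n^{c/2}$, with $c$ as in Theorem~\ref{thm:lower}, then
\[
\Lambda=n^{\Theta(1/\log b)}.\quad\blacksquare
\]
\end{cor}
\textit{Proof:} Theorem~\ref{thm:lower} with $m=4b+20$ gives the lower bound. Theorem~\ref{thm:upper}, applied to uniformly random weights, gives $\Lambda\leq2n^{30/\log b}\leq n^{31/\log b}$.~$\square$

In particular, $b=n^{\eta}$ bits, for a fixed small $\eta>0$, lose a factor $2^{\Theta(1/\eta)}$ in the worst case. By Theorem~\ref{thm:lower}, $b=n^{o(1)}$ bits lose an unbounded factor.

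\subsection{The most vulnerable component}
The unbounded loss cannot occur for the smallest index in the network.

\begin{prop}\label{prop:min}
For $b$-diffuse weights with $b\geq3\log n$, with probability at least $1-2/n^2$,
\[
\min_{i\in\mathcal{I}}\delta(i)\leq\min_{i\in\mathcal{I}}\delta_s(i)\leq2\min_{i\in\mathcal{I}}\delta(i).\quad\blacksquare
\]
\end{prop}
\textit{Proof:} A generic circuit has fewer adjacent rows than columns, so it is dependent in every realization. This gives the first inequality.

Let $g=\min_i\delta_s(i)$. For a row set $T$ of size $t\geq1$, let $\mathcal{A}_T$ consist of the sets $A$ with cobase $T$, $|R_A|=|A|-1$ and $\|A\|<g/2$. For $A,A'\in\mathcal{A}_T$ put
\begin{align*}
\kappa(A,A')&=|R_A\cap R_{A'}|-|A\cap A'|\\
&=|A\cup A'|-|R_A\cup R_{A'}|-2.
\end{align*}
Then $\kappa(A,A)=-1$. Let $A\neq A'$, say with $c'\in A\setminus A'$. Match $R_A$ onto $A\setminus\{c'\}$. The rows matched to $A\cap A'$ lie in $R_A\cap R_{A'}$, so $\kappa(A,A')\geq0$. The set $A\cup A'$ costs less than $g$, so it is generically independent. Hence $|A\cup A'|\leq|R_A\cup R_{A'}|+t$, that is, $\kappa(A,A')\leq t-2$.

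The function $\prod_{j=0}^{t-2}(\kappa(A,\cdot)-j)$ is thus nonzero at $A$ and zero on the rest of $\mathcal{A}_T$. These functions are linearly independent. They are polynomials of degree at most $t-1$ in the at most $n$ indicator variables of $A'$ and $R_{A'}$. So $|\mathcal{A}_T|\leq(n+1)^{t-1}$.

By Lemma~\ref{lem:generic}, a circuit $A$ of cost below $g/2$ belongs to some $\mathcal{A}_T$, with $R_A$ as a row basis. The rows of $R_A$ determine its kernel vector, and the $t$ rows of $T$ must annihilate that vector. As in Lemma~\ref{lem:prob}, this has probability at most $q^{-t}$. The total probability is at most $\sum_{t\geq1}n^t(n+1)^{t-1}q^{-t}\leq2/n^2$.~$\square$

\begin{rem}
The arguments about circuits use only linear algebra, so they also apply to matrices with a prescribed support over a finite field $\mathbb{F}_q$. There, the set of all nonzero elements is $O(\log q)$-coarse. For a parity-check matrix, the counterpart of $\delta(i)$ is the least weight of a codeword that is nonzero in position $i$. In particular, Proposition~\ref{prop:min} shows that any field with at least $n^3$ elements attains half of the best minimum distance permitted by a parity-check pattern with $n$ rows and columns in total.~$\blacksquare$
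\end{rem}

\section{Conclusion}\label{sect:concl}
We studied how far the genericity of the actuator security index extends to weights of finite precision. For logarithmic quantizers with $\log^4n\leq b\leq n^{c/2}$ bits, the generic index overstates the actual one by a factor $n^{\Theta(1/\log b)}$ in the worst case. Careful design of the weights cannot avoid this loss, and random weights incur no more. With $3\log n$ random bits, the smallest index in the network loses at most a factor of two, with high probability.

The bounds are asymptotic, and we have not optimized the constants. For equally spaced alphabets, Theorem~\ref{thm:upper} applies but our lower bound is only $n^{\Omega(1/b)}$, so the true loss remains open. So do the range $b<\log^4n$ in Theorem~\ref{thm:upper} and the sharpness of the factor two in Proposition~\ref{prop:min}.

\end{document}
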